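# Quasi-concavity in the turnpike theorem for terminal functionals: unnecessary in the plane, necessary from dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional $\liminf_{t\to\infty}u(x(t))$ is maximized over the bounded solutions of a differential inclusion from Mamedov's class $\mathcal A$. For strictly quasi-concave $u$ and a unique optimal stationary point, Mammadov and Evans proved that every solution attaining the optimal stationary value converges to that point. We find all continuous functions $u$ on an open convex subset of $R^n$ for which this conclusion holds throughout $\mathcal A$. For $n=2$ they are the functions without local minima. For $n\ge3$ they are the quasi-concave functions that are constant on no triangle. The necessity of quasi-concavity rests on a construction: if $n\ge 3$ and a set $\{u>c\}$ has a non-convex component, then some smooth vector field of class $\mathcal A$ has a periodic solution better than all its stationary points.

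*Keywords:* turnpike property, terminal functional, differential inclusions, quasi-concavity, periodic solutions

*MSC:* 49J21, 34A60, 26B25

## 1. Introduction

In this paper we determine how far the assumption on the utility function can be relaxed in the turnpike theorem for terminal functionals. A turnpike theorem asserts that optimal trajectories approach an optimal stationary point; see [12] for a survey.

The functional $\liminf_{t\to\infty}u(x(t))$ and the class $\mathcal A$ of multi-valued mappings were introduced by Mamedov [5], who treated concave utilities. Mammadov and Evans [7] proved two theorems for this class. If $u$ is quasi-concave, no bounded solution exceeds the optimal stationary value. If $u$ is strictly quasi-concave and the optimal stationary point is unique, every bounded solution attaining this value converges to that point. Their aim was to restrict the mapping and leave the utility as free as possible.

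Utilities that are not quasi-concave have been treated in discrete time, for statistical and ideal convergence, by Mamedov and Pehlivan [6, 10], Leonetti and Caprio [4], and Mammadov and Szuca [8]. These results use a separation condition that involves the mapping and the utility together. Converse turnpike results such as [1, 3] concern integral functionals and a fixed system. To our knowledge, it has not been known whether the theorems of [7] extend to non-convex preferences without a joint condition.

We show that the answer depends on the dimension. In the plane, the turnpike theorem holds for every continuous utility without local minima, in particular for every strictly increasing one. In dimension three or more, it fails for every continuous utility that is not quasi-concave. In these dimensions we also find exactly when the upper bound holds.

The main difficulty in the construction is that membership in $\mathcal A$ constrains the velocities on every convex set free of stationary points, while the non-convexity of the preferences may be arbitrarily slight and irregular. The main difficulty in the plane is that the limit set of a solution need not have a supporting line at the optimal stationary point. The proof in [7] starts from such a line.

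Section 2 fixes the setting. The results and two examples are stated in Section 3. Section 4 contains the lemmas, and Section 5 completes the proofs.

## 2. Problem formulation and assumptions

### 2.1. The system and the functional

Throughout, $u$ is a continuous function on a non-empty open convex set $\mathcal D_u\subset R^n$. We study the problem

$$\dot x(t)\in a(x(t))\ \ \text{a.e. } t\ge0,\qquad J(\mathbf x)=\liminf_{t\to\infty}u(x(t))\to\max. \tag{1}$$

As in [7], the mapping $a$ is upper semi-continuous (u.s.c.), has non-empty compact images, and is defined on a closed convex set $\mathcal D_a\subset\mathcal D_u$ with non-empty interior. The set $\mathbf X$ of bounded solutions on $[0,\infty)$ is assumed to be non-empty. If $P(\mathbf x)$ is the $\omega$-limit set of $\mathbf x\in\mathbf X$, then $J(\mathbf x)=\min_{P(\mathbf x)}u$.

### 2.2. Stationary points and the class $\mathcal A$

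Put

$$M=\{x\in\mathcal D_a:\ 0\in\operatorname{co}a(x)\},\qquad u^*=\sup_M u.$$

The set $M$ is closed, and its points are called stationary. A maximizer of $u$ on $M$ is an optimal stationary point (o.s.p.). A mapping as above belongs to $\mathcal A$ if, for every subset $A$ of its domain,

$$0\in\operatorname{co}a(A)\quad\Longrightarrow\quad \operatorname{co}A\cap M\ne\emptyset. \tag{A}$$

Linear control systems and mappings with convex graphs satisfy (A) [7, Section 2.2].

### 2.3. Two properties of the utility function

**Definition 2.1.** *The function $u$ has property* (B) *if $J(\mathbf x)\le u^*$ for every $a\in\mathcal A$ and every $\mathbf x\in\mathbf X$.*

*It has property* (T) *if, for every $a\in\mathcal A$ with a unique o.s.p. $x^*$, every $\mathbf x\in\mathbf X$ with $J(\mathbf x)=u^*$ converges to $x^*$.*

Theorems 3.1 and 3.3 of [7] say that quasi-concavity implies (B) and that strict quasi-concavity implies (T).

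Below, local minima need not be strict, triangles are solid and non-degenerate, and smooth means $C^\infty$.

## 3. Main results

**Theorem 3.1.** (Failure of the upper bound) *Let $n\ge3$, and suppose that for some $c$ the set $\{u>c\}$ has a non-convex connected component. Then there is a smooth vector field on $R^n$ such that:*

*(i) condition* (A) *holds for all $A\subset R^n$;*

*(ii) its zeros form a compact subset of $\mathcal D_u$, on which $u$ has a unique maximizer $x^*$;*

*(iii) it has a periodic solution $\mathbf x$ in $\mathcal D_u$ with $J(\mathbf x)>u(x^*)$.*

*If $n\ge4$, the bound $J\le u^*$ also fails for a linear control system with a compact convex graph.*

*For $n\ge3$, property* (B) *holds if and only if all components of all the sets $\{u>c\}$ are convex.*

By (iii), no optimal solution for this vector field can have even one stationary limit point.

**Theorem 3.2.** (Turnpike property in the plane) *Let $n=2$. Then $u$ has property* (T) *if and only if it has no local minimum. In this case it also has property* (B).

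The next theorem settles the other dimensions. Its main assertion is the necessity of quasi-concavity. Sufficiency is a modest extension of [7], included to complete the classification.

**Theorem 3.3.** (Turnpike property in the other dimensions) *For $n\ge3$, the function $u$ has property* (T) *if and only if it is quasi-concave and is constant on no triangle. For $n=1$, every $u$ has property* (T).

We do not characterize property (B) alone when $n=2$.

**Example 3.4.** Let $u(x)=\max\{x_1,\dots,x_n\}$ on $R^n$, $n\ge2$. This function has no local minimum, and the sets $\{u>c\}$ are connected and non-convex. Thus (B) and (T) both hold for $n=2$, and both fail for $n\ge3$. Maxima of concave functions are listed as quasi-concave in [7, Section 2.4]. The example shows that they need not be, and that for $n\ge3$ the conclusions of [7] can fail for them.

**Example 3.5.** Condition (A) is needed in Theorem 3.2. Identify $R^2$ with the complex plane, and put

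$$a(z)=z^2/|z|^{3/2},\qquad a(0)=0,\qquad u(z)=\operatorname{Im}z-|z|^2.$$

Then $M=\{0\}$ and $u$ has no local minimum. On the circle $z=e^{i\phi}\sin\phi$, $0\le\phi\le\pi$, we have $u=0$, and the system reads $\dot\phi=\sqrt{\sin\phi}$. The circle can be traversed in finite time, so there is a non-constant periodic solution with $J=u^*$.

## 4. Preliminary lemmas

For $n\ge2$ we write $x=(w,y)\in R^2\times R^{n-2}$, and set $Q=[-1,1]^2$ and $B_\delta=\{y:\|y\|\le\delta\}$. Affine changes of coordinates preserve (A). A *trajectory* is a solution of the convexified inclusion $\dot\gamma\in\operatorname{co}a(\gamma)$ on some interval.

The first lemma collects known facts.

**Lemma 4.1.** *Let $a\in\mathcal A$.*

*(a) If $K\subset\mathcal D_a\setminus M$ is convex, then $0\notin\operatorname{co}a(K)$. If $K$ is also compact, there is $q$ with $q\cdot v\ge1$ for all $v\in\operatorname{co}a(K)$.*

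*(b) Let $P$ be the limit set of a bounded trajectory as $t\to+\infty$ or as $t\to-\infty$. Then $P$ is non-empty, compact and connected, and $\operatorname{co}P\cap M\neq\emptyset$. Through each point of $P$ passes a trajectory $\gamma:R\to P$.*

Part (a) follows from (A) and separation. The relation $\operatorname{co}P\cap M\ne\emptyset$ is [7, Lemma 4.2], applied to $\pm\operatorname{co}a$. The other assertions of (b) are standard for u.s.c. inclusions with compact convex images [2, Chapter 3].

**Lemma 4.2.** *If $u$ has property* (T)*, then it has property* (B)*, and no restriction of $u$ to a two-dimensional plane has a local minimum.*

**Proof.** Suppose that $J(\mathbf x)>u^*$ for some $a\in\mathcal A$. Take $\xi\in P(\mathbf x)$ with $u(\xi)=J(\mathbf x)$, and add the vector $0$ to the single image $a(\xi)$. The new mapping is u.s.c. and has stationary set $M\cup\{\xi\}$. It satisfies (A), since (A) is trivial for sets containing $\xi$ and is inherited for the others. Its unique o.s.p. is $\xi$, so (T) gives $P(\mathbf x)=\{\xi\}$. Lemma 4.1(b) for the original mapping gives $\xi\in M$, contrary to $u(\xi)>u^*$. This proves (B).

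Now suppose that, in some affine coordinates, $u(w,0)$ has a local minimum at $w=0$. On a small closed ball about the origin take $a(w,y)=(-w_2,w_1,-y)$. This mapping is in $\mathcal A$, and $M=\{0\}$. A small circular solution in the plane $y=0$ has $J\ge u^*$, hence $J=u^*$ by (B). This contradicts (T). $\square$

The next two lemmas prepare the construction for $n\ge3$.

**Lemma 4.3.** *If $\{u>c\}$ has a non-convex component, there are affine coordinates in which $Q\times\{0\}\subset\mathcal D_u$ and the compact set $F=\{w\in Q:u(w,0)\le c\}$ satisfies*

$$0\in F\subset\{w_2<0\}\cup\{0\}. \tag{2}$$

**Proof.** The component $W$ is open, hence polygonally connected. Since it is not convex, there are points with $[p_1,p_2]\cup[p_2,p_3]\subset W$ and $[p_1,p_3]\not\subset W$; otherwise every polygonal path in $W$ could be reduced to a segment. These points are not collinear, and $u\le c$ somewhere on $(p_1,p_3)$. Prolong the two sides slightly beyond $p_1$ and $p_3$. We obtain a triangle $T\subset\mathcal D_u$ with two sides in $W$, whose relative interior meets $\{u\le c\}$.

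Work in the plane of $T$. Let $\ell$ be an affine function that vanishes on the third side and is positive inside $T$. Let $p$ maximize $\ell(x)+\varepsilon\|x\|^2$ on $T\cap\{u\le c\}$. For small $\varepsilon>0$, the point $p$ is interior to $T$ and the gradient $\nu$ of this function at $p$ is non-zero. By strict convexity, $\nu\cdot(x-p)<0$ for all other $x\in T\cap\{u\le c\}$. Take $p$ as the origin, let $w_2$ be a positive multiple of $\nu\cdot(x-p)$, and rescale. $\square$

Denote by $\Omega=R^2\setminus\{w_1=0,\ w_2\le0\}$ the slit plane.

**Lemma 4.4.** *For $n\ge3$ there are a smooth vector field $f$ on $R^n$, a compact set $N\subset\Omega\times R^{n-2}$ containing a periodic orbit of $f$, and $\mu>0$ such that:*

*(a) $|w_1|\ge\mu$ whenever $(w,y)\in N$ and $w_2\le0$;*

*(b) every finite set $A$ with $0\in\operatorname{co}f(A)$ contains points $(w,y),(w',y')\in N$ such that $w_1\ge\mu$, $w_1'\le-\mu$, and $[w,w']$ crosses the $w_2$-axis strictly below the origin.*

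**Proof.** We lift a planar loop to a closed curve in space by making an integral vanish, a device familiar from contact geometry.

Let $\phi\in(-\pi/2,3\pi/2)$ be the polar angle on $\Omega$. Cover $\Omega$ by the relatively closed sectors

$$S_1=\{\phi\le3\pi/4\},\quad S_2=\{-\pi/4\le\phi\le5\pi/4\},\quad S_3=\{\phi\ge\pi/4\}.$$

A finite set whose polar angles differ by at most $\pi$ lies in one of these sectors. Put

$$\ell_1(v)=2v_1+v_2,\qquad \ell_2(v)=0,\qquad \ell_3(v)=2v_1-v_2,$$

$$k(w,v)=\max\{\ell_i(v):\ w\in S_i\}.$$

The function $k$ is upper semi-continuous, is positively homogeneous in $v$, and satisfies $|k(w,v)|\le3\|v\|$. Call $\int k(w,\dot w)\,dt$ the cost of a curve in $\Omega$.

(i) *A closed curve of negative cost.* For small $\sigma>0$ consider the simple polygon

$$(-1,1)\to(1,1)\to(4,-5)\to(0,\sigma)\to(-4,-5)\to(-1,1),$$

which lies in $\Omega$. The first side has cost $4$. The second side has cost $0$, because $\ell_1$ and $\ell_2$ vanish on its direction and only its initial point is in $S_3$. Likewise the fifth side has cost $0$.

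Apart from a piece of length $O(\sigma)$, the third side belongs to $S_1$ only. Its cost is therefore $-\ell_1(4,-5)+O(\sigma)=-3+O(\sigma)$. Similarly, the fourth side has cost $\ell_3(-4,-5)+O(\sigma)=-3+O(\sigma)$.

The total is $-2+O(\sigma)$. Fix a small $\sigma$ and round the corners along sufficiently short arcs. We obtain a smooth embedded closed curve $w(t)$ in $\Omega$, of period $1$, with $\dot w\ne0$ and negative cost.

(ii) *The vector field.* The function $k(w(t),\dot w(t))$ is bounded and upper semi-continuous, so it is a decreasing limit of continuous periodic functions. One of them has negative mean. Approximating it uniformly and adding a constant, we find a smooth $1$-periodic function $r$ with

$$r(t)>k(w(t),\dot w(t)),\qquad \int_0^1r(t)\,dt=0.$$

Then $y(t)=(\int_0^tr,0,\dots,0)$ is periodic.

Since the curve is embedded, there are smooth maps $g:R^2\to R^2$ and $h:R^2\to R$ with $g(w(t))=\dot w(t)$ and $h(w(t))=r(t)$. The set

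$$O=\{w\in\Omega:\ h(w)>k(w,g(w))\}$$

is open and contains the curve. Choose a smooth function $\chi:R^n\to[0,1]$ that equals $1$ on the curve $(w(t),y(t))$ and has compact support $N\subset O\times R^{n-2}$. With $e_3$ the unit vector of the $y_1$-axis, define

$$f=\chi\,(g(w),h(w),0,\dots,0)+(1-\chi)\,e_3.$$

Then $(w(t),y(t))$ is a periodic solution. Moreover, the linear forms $L_i(w,y)=y_1-\ell_i(w)$ satisfy

$$L_i(f(w,y))>0\qquad\text{if } w\in S_i\ \text{ or }\ (w,y)\notin N. \tag{3}$$

(iii) *Properties (a) and (b).* Choose $\beta\in(0,\pi/2)$ such that $\|w\|\ge\beta$ and $-\pi/2+\beta\le\phi\le3\pi/2-\beta$ on $N$. Then (a) holds with $\mu=\beta\sin\beta$.

Let $0\in\operatorname{co}f(A)$. By (3), the projection of $A\cap N$ to the $w$-plane lies in no single sector. Hence it contains points $w,w'$ whose angles satisfy $\phi'-\phi>\pi$. Then $|\phi|\le\pi/2-\beta$ and $|\phi'-\pi|\le\pi/2-\beta$, so $w_1\ge\mu$ and $w_1'\le-\mu$. The smaller angle between $w$ and $w'$ contains the downward direction, so $[w,w']$ passes strictly below the origin. $\square$

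In the remaining two lemmas, $n=2$ and $a\in\mathcal A$. A *loop* is a Jordan curve of one of two kinds:

- the orbit of a periodic trajectory that avoids $0$ and is injective on a period;
- the union of $\{0\}$ and an injective trajectory that avoids $0$ and tends to $0$ at both ends of an open time interval.

The first lemma is a version of the Poincaré–Bendixson argument; compare [2, Chapter 3].

**Lemma 4.5.** *If $\mathbf x\in\mathbf X$, $P(\mathbf x)\cap M\subset\{0\}$ and $P(\mathbf x)\ne\{0\}$, then $P(\mathbf x)$ contains a loop.*

**Proof.** Suppose that it does not. By an arc we mean the restriction of a trajectory $R\to P(\mathbf x)$ to a maximal interval on which it is non-zero. Lemma 4.1(a) shows that arcs are locally injective. They are in fact injective: otherwise, within a compact time interval, a pair $s<t$ with $\gamma(s)=\gamma(t)$ and minimal $t-s$ would give a loop.

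An arc tends to $0$ at any finite end of its interval, and it cannot tend to $0$ at both ends. Thus every arc has an infinite end at which it has a non-zero limit point.

Take an arc $\gamma$, and let $P'$ be its limit set at such an end. By Lemma 4.1(b), $P'$ contains an arc $\gamma'$. This arc in turn has a limit point $\xi\in P'\setminus\{0\}$ at an infinite end. Choose $q$ with $q\cdot v\ge1$ for all velocities near $\xi$, and let $\Sigma$ be a short open segment through $\xi$ orthogonal to $q$. Velocities are bounded near $\xi$. Hence a trajectory coming sufficiently close to a point of $\Sigma$ crosses $\Sigma$ near that point, shortly before or after. In particular $\gamma'$ crosses $\Sigma$ infinitely often, at distinct points of $P'$.

On the other hand, $\gamma$ is injective and always crosses $\Sigma$ in the same direction. Its piece between two consecutive crossings, together with the part of $\Sigma$ between them, is a Jordan curve that $\gamma$ cannot cross afterwards. The crossing points of $\gamma$ are therefore monotone on $\Sigma$. Every point of $P'\cap\Sigma$ is a limit of this sequence, so $P'\cap\Sigma$ has at most one point. This is a contradiction. $\square$

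The next lemma is the main step of the planar proof.

**Lemma 4.6.** *Let $G$ be the open region bounded by a loop $\Gamma$, and suppose that $0\notin G$. Then $\overline G\setminus\{0\}$ contains a stationary point.*

**Proof.** Suppose that it does not. Note that $\overline G\subset\operatorname{co}\Gamma\subset\mathcal D_a$.

(i) *Convex sets can be pushed inside.* We claim that for every compact convex set $K\subset\overline G\setminus\{0\}$ there is a vector $d$ such that, for all small $t>0$,

$$K+td\subset G,\qquad z-td\notin\overline G\quad\text{for } z\in K\cap\Gamma. \tag{4}$$

Take $q$ from Lemma 4.1(a). Near any $z\in K\cap\Gamma$, upper semi-continuity gives $q\cdot\dot\gamma\ge1/2$ along $\Gamma$. So $\Gamma$ is locally a graph over the $q$-axis, traversed in the direction of $q$. The winding number of $\Gamma$ on the left of this graph exceeds that on the right by one. Hence $G$ lies on the same side at all these points $z$. Let $d$ be $q$ rotated by a right angle towards that side. Then (4) holds near each point of $K$, and compactness proves the claim.

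(ii) *The shape of $G$ at the origin.* Take a largest open disc in $G$. Its closure contains $0$, since otherwise (4) would allow us to translate and enlarge it. In particular $0\in\Gamma$.

Let $E$ be the set of limit points of $w/\|w\|$ as $w\to0$, with $w\notin G$ and $w\neq0$. This set is closed and non-empty. Because of the disc, it misses an open half-circle. Rotate the coordinates so that

$$(1,0)\in E,\qquad E\cap\{w_2>0\}=\emptyset.$$

For every $\varepsilon>0$ there is then $r>0$ such that

$$0<\|w\|\le r,\quad w_2\ge\tfrac{\varepsilon}{2}|w_1|\quad\Longrightarrow\quad w\in G. \tag{5}$$

We shall construct a chord of $G$ that passes above the origin and can be pushed inside only away from the origin.

(iii) *The left end of the chord.* Fix $h>0$ with $\{0\}\times(0,2h]\subset G$, and consider the increasing family

$$\Delta_s=\operatorname{co}\{0,\ (0,2h),\ (-s,h)\},\qquad s\ge0.$$

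The set of $s$ for which $\Delta_s\setminus\{0\}\subset G$ is bounded. By (5) and compactness it is open in $[0,\infty)$, so it equals $[0,s_0)$ for some $s_0>0$. The triangle $\Delta=\Delta_{s_0}$ lies in $\overline G$, and its interior lies in $G$. It contains a point $z'\in\Gamma\setminus\{0\}$, and necessarily $z'_1<0$.

Fix $0<\varepsilon<h/s_0$, take $r$ from (5), and put $V=\{v:v_2>\varepsilon|v_1|\}$. The two slanted sides of $\Delta$ have slopes $\pm h/s_0$. Therefore

$$z'\in V,\qquad z'+t(1,\varepsilon)\in\Delta\quad\text{for small }t>0. \tag{6}$$

(iv) *The right end of the chord.* Since $(1,0)\in E$, there are points $p\notin G$ arbitrarily close to $0$ with $|p_2|<\varepsilon p_1$. For such a point let $z$ maximize

$$\varphi(w)=w_2-\varepsilon|w_1-p_1|$$

on the compact set $\{\|w\|\le r\}\setminus G$. As $\varphi(z)\ge p_2>\varphi(0)$, we have $z\ne0$. This inequality and (5) give

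$$\varepsilon(|z_1-p_1|-p_1)<z_2<\tfrac{\varepsilon}{2}|z_1|.$$

It follows that $0<z_1<4p_1$ and $|z_2|<\varepsilon z_1$. In particular $z\to0$ as $p\to0$. Also $\varphi(z+v)>\varphi(z)$ for $v\in V$, so

$$(z+V)\cap\{\|w\|\le r\}\subset G. \tag{7}$$

Let $o$ be the point where $[z,z']$ meets the $w_2$-axis. Take $p$ so small that $z'-z\in V$, $\|z\|<r$ and $\|o\|<\min\{r,2h\}$. Then $o_2>z_2+\varepsilon z_1>0$. We have $(z,o]\subset G$ by (7), and $(o,z')\subset\operatorname{int}\Delta\subset G$.

Thus $I=[z,z']$ is a cross-cut of $G$. By the cross-cut theorem [9, Chapter V], $G\setminus I$ has two components, each bounded by $I$ and one of the two arcs of $\Gamma$ between $z$ and $z'$. Their closures meet exactly in $I$. Let $G^+$ be the component just above $o$, and $G^-$ the other one. Since $(0,o)\subset G^-$ and $0\notin I$, we have $0\notin\overline{G^+}$.

Let $H$ be the closed half-plane of vectors whose boundary is parallel to $I$ and which contains $(0,1)$. It is the union of the cone spanned by $z'-z$ and $(1,\varepsilon)$, and the cone spanned by $(1,\varepsilon)$ and $z-z'$.

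- If $v$ is in the first cone, then $v\in\overline V$, so $z+tv\in\overline G$ for small $t>0$ by (7).
- If $v$ is in the second cone, then $z'+tv\in\Delta$ for small $t>0$, by (6) and the inclusion $[z',o]\subset\Delta$.

Consequently, whenever $K\supset I$, the vector $d$ in (4) satisfies $-d\notin H$. That is, $d$ points strictly to the upper side of $I$.

(v) *The contradiction.* Let $K$ be a longest segment in $\overline{G^+}$ parallel to $I$. It avoids $0$, so there is a vector $d$ satisfying (4).

If $K\cap I=\emptyset$, then $K$ has positive distance from $\overline{G^-}$, and $K+td\subset G^+$ for small $t>0$.

If $K\cap I\ne\emptyset$, then $K\supset I$ by maximality, so $d$ points strictly to the upper side of $I$. For small $t>0$ the segment $K+td$ lies in $G\setminus I$ and contains $o+td\in G^+$. Again $K+td\subset G^+$.

In both cases $K+td$ can be prolonged in the open set $G^+$. This contradicts the choice of $K$. $\square$

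## 5. Proofs of main theorems

### 5.1. Proof of Theorem 3.1

Use the coordinates and the set $F$ of Lemma 4.3. We first construct a smooth field $f$ on $R^n$, a non-empty compact set $Z\subset\mathcal D_u$ and a periodic orbit $\Gamma\subset\mathcal D_u$ of $f$ such that

$$0\in\operatorname{co}f(A)\ \Longrightarrow\ \operatorname{co}A\cap Z\ne\emptyset\qquad\text{for all finite }A\subset R^n, \tag{8}$$

$$\min_\Gamma u>\max_Zu. \tag{9}$$

**Case 1.** *Every triangle in $Q$ with the origin in its interior has a point of $F$ on its boundary.*

Take $f$, $N$ and $\mu$ from Lemma 4.4. Rescale the first coordinate of this model so that $|w_1|\le1$ on $N$, changing $\mu$ accordingly.

By (2), the segments joining $(0,1)$ to the points $(s,0)$ with $\mu\le|s|\le1$ form a compact set disjoint from $F$. Hence there is $\varepsilon\in(0,1)$ such that

$$[(0,1),w]\cap F=\emptyset\qquad\text{if }\ \mu\le|w_1|\le1,\ \ |w_2|\le\varepsilon. \tag{10}$$

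Rescale the remaining coordinates of the model so that $|w_2|\le\varepsilon$ and $y\in B_\delta$ on $N$. This preserves (a) and (b) of Lemma 4.4 with the same $\mu$. Put $Z=F\times B_\delta$, and let $\Gamma$ be the periodic orbit in $N$.

Let $0\in\operatorname{co}f(A)$, and take $w,w'$ from Lemma 4.4(b). The triangle with vertices $(0,1),w,w'$ has the origin in its interior. By (10), two of its sides miss $F$, so the third side $[w,w']$ meets $F$. This proves (8).

The projection $N'$ of $N$ to the $w$-plane does not depend on $\delta$. It misses $F$ by (2), (10) and Lemma 4.4(a). Hence

$$\min_{N'}u(w,0)>c\ge\max_Fu(w,0).$$

For small $\delta$ we have $Q\times B_\delta\subset\mathcal D_u$, and (9) follows from uniform continuity.

**Case 2.** *Some triangle $\Delta\subset Q$ has the origin in its interior, and $\partial\Delta\cap F=\emptyset$.*

Here we use a triple integrator. Let $U=\operatorname{int}\Delta\setminus F$. Approximating $\partial\Delta$ from inside, choose a smooth closed convex curve $C\subset U$ of positive curvature surrounding the origin.

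It is a classical fact that some chord of $C$ through the origin has parallel tangents at its ends. Indeed, let $\rho(\phi)$ be the radial function of $C$. At a maximum of $\rho(\phi)/\rho(\phi+\pi)$, the values of $\rho'/\rho$ at $\phi$ and $\phi+\pi$ agree. Change the coordinates $w$ linearly so that this chord is vertical and the two tangents are horizontal.

Let $s$ be the counterclockwise arc length on $C$. The functions $dw_2/ds$ and $w_1$ have the same sign, and both have simple zeros exactly at the top and bottom points. Thus $dt=dw_2/w_1$ defines a smooth regular periodic parametrization of $C$, for which $\dot w_2=w_1$.

We can also arrange that $\oint w_2\,dt=0$. Suppose that this integral is negative. Let $\chi(w_2)\ge0$ be a non-zero smooth function supported in a short interval of positive heights just below the top point. Deform $C$ by

$$(w_1,w_2)\mapsto\Big(\frac{w_1}{1+\tau\chi(w_2)},\ w_2\Big),\qquad\tau\ge0.$$

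The curve stays embedded. It also stays in $U$, since the points that move remain in a small disc about the top point. The form $dw_2/w_1$ is multiplied by $1+\tau\chi$. The integral is therefore an affine function of $\tau$ with positive slope, and it vanishes for some $\tau>0$. If the integral is positive, use the bottom point in the same way.

Let $w(t)$ be the resulting parametrized curve. For $\delta>0$ choose $\kappa>0$ so small that the periodic function

$$y(t)=\Big(\kappa\int_0^tw_2,\ 0,\dots,0\Big)$$

takes values in $B_{\delta/2}$. Choose a smooth compactly supported function $v$ on $R^2$ with $v(w(t))=\dot w_1(t)$. Choose a smooth convex function $\psi(y)\ge0$ that vanishes on $B_{\delta/2}$ and exceeds $\max|v|$ outside $B_\delta$. Put

$$f(w,y)=\big(v(w)+\psi(y),\ w_1,\ \kappa w_2,\ 0,\dots,0\big),\qquad Z=\{0\}\times B_\delta.$$

The curve $(w(t),y(t))$ is a periodic orbit $\Gamma$ of $f$, and (9) holds for small $\delta$.

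Suppose that a convex combination $\sum\alpha_if(w^i,y^i)$ vanishes. Its second and third coordinates give $\sum\alpha_iw^i=0$. Its first coordinate gives

$$\psi\Big(\sum\alpha_iy^i\Big)\le\sum\alpha_i\psi(y^i)\le\max|v|.$$

Hence $\sum\alpha_i(w^i,y^i)\in Z$, which proves (8).

**The required field.** In either case, (9) and the connectedness of $\mathcal D_u$ give a point $x^*\in\mathcal D_u$ with

$$\max_Zu<u(x^*)<\min_\Gamma u.$$

Take a smooth function $\lambda\ge0$ whose zero set is exactly $Z'=Z\cup\{x^*\}$. By (8) for singletons, $f$ has no zeros outside $Z$. So the zero set of $\lambda f$ is $Z'$, and $\Gamma$ is a periodic orbit of $\lambda f$. This gives (ii) and (iii).

It is enough to check (i) for finite sets $A$. Suppose that $0\in\operatorname{co}(\lambda f)(A)$. If $A$ meets $Z'$, there is nothing to prove. Otherwise $\lambda>0$ on $A$, so $0\in\operatorname{co}f(A)$ and (8) applies.

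Restricting $\lambda f$ to a compact convex neighborhood of $\operatorname{co}(Z'\cup\Gamma)$ in $\mathcal D_u$ gives a mapping in $\mathcal A$ that violates (B).

**A linear system for $n\ge4$.** Return to the coordinates of Lemma 4.3. For small $\varepsilon>0$, the broken line through $(-1,-\varepsilon)$, $(0,1)$ and $(1,-\varepsilon)$ misses $F$. Traverse it back and forth at unit speed, pausing at its three vertices. Non-negative combinations of these vertices fill the plane, so the pauses can be chosen to make the periodic function $w(t)$ have mean zero.

On $Q\times B_\delta$ consider the system

$$\|\dot w\|\le1,\qquad\dot y=(\kappa w_1,\kappa w_2,0,\dots,0).$$

Its graph is compact and convex, and $M=\{0\}\times B_\delta$. Take $\delta$ small, and then $\kappa>0$ small. Then $w(t)$ lifts to a periodic solution with $J>u^*$.

**The characterization of (B).** Necessity has been proved. Conversely, suppose that all components of all the sets $\{u>c\}$ are convex. Let $a\in\mathcal A$, $\mathbf x\in\mathbf X$ and $c<J(\mathbf x)$. The connected set $P(\mathbf x)$ lies in one component of $\{u>c\}$, and so does its convex hull. By Lemma 4.1(b), $u^*>c$. Letting $c\uparrow J(\mathbf x)$ gives (B). $\square$

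### 5.2. Proof of Theorem 3.2

Necessity and the last assertion follow from Lemma 4.2.

Suppose that $u$ has no local minimum. Let $a\in\mathcal A$ have a unique o.s.p., which we place at $0$, and let $J(\mathbf x)=u^*$. Then $u\ge u^*$ on $P(\mathbf x)$, so $P(\mathbf x)\cap M\subset\{0\}$.

If $P(\mathbf x)\ne\{0\}$, Lemma 4.5 gives a loop $\Gamma\subset P(\mathbf x)$, bounding an open region $G$. The minimum of $u$ on $\overline G$ is not attained in $G$. Hence $u>\min_\Gamma u\ge u^*$ throughout $G$. It follows that $0\notin G$ and $\overline G\cap M\subset\{0\}$, contrary to Lemma 4.6. Thus $P(\mathbf x)=\{0\}$, and $x(t)\to0$. $\square$

### 5.3. Proof of Theorem 3.3

(i) *Necessity for $n\ge3$.* Assume (T). By Lemma 4.2, $u$ is constant on no triangle, has no local minimum, and satisfies (B). By Theorem 3.1, all components of the sets $\{u>c\}$ are convex.

Suppose that $u$ is not quasi-concave. Then there are points $p,p'$ with

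$$m=\min_{[p,p']}u<\min\{u(p),u(p')\}.$$

Take open balls $U\ni p$ and $U'\ni p'$ on which $u>m$. For every $c<m$, the connected set $U\cup[p,p']\cup U'$ lies in a convex component of $\{u>c\}$. Thus $u\ge m$ on the open set $\operatorname{co}(U\cup U')$. So $u$ has a local minimum at a point of $[p,p']$, a contradiction.

(ii) *Sufficiency for $n\ge3$.* Let $a\in\mathcal A$ have the unique o.s.p. $0$, and let $J(\mathbf x)=u^*$. Put $P=P(\mathbf x)$ and $K=\operatorname{co}P$. Quasi-concavity gives $u\ge u^*$ on $K$. By uniqueness and Lemma 4.1(b), $K\cap M=\{0\}$.

Let $\Phi$ be the face of $K$ containing $0$ in its relative interior [11, Section 18]. If $\dim\Phi\ge2$, then $\Phi$ contains a two-dimensional disc centered at $0$. The convex set $\{u>u^*\}$ does not contain $0$, so it misses an open half of this disc. On that half $u=u^*$, which is excluded. Hence $\dim\Phi\le1$.

Suppose that $P\ne\{0\}$. Define a point $\xi\in P$ and a set $I$ as follows.

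- If $\Phi=\{0\}$, take any $\xi\in P\setminus\{0\}$ and put $I=\{0\}$.
- If $\Phi$ is a non-degenerate segment $[\xi',\xi]$, put $I=[\xi',0]$. Here $\xi\in P$ because it is an extreme point of $K$.

Since $\Phi$ is a face and $\Phi\setminus I$ is convex, the set $K'=K\setminus I$ is convex. It contains no stationary point. By Lemma 4.1(a), the convex cone

$$C=\{\lambda v:\ \lambda>0,\ v\in\operatorname{co}a(K')\}$$

does not contain $0$.

Take a trajectory $\gamma:R\to P$ with $\gamma(0)=\xi$. In forward time it reaches $I$ or has a limit point in $I$; otherwise the convex hull of its limit set would lie in $K'$, contrary to Lemma 4.1(b). So there are times $0=t_0<t_1<\cdots$ with $\gamma([0,t_k])\subset K'$ and $\gamma(t_k)\to\zeta\in I$. The increments $\gamma(t_{k+1})-\gamma(t_k)$ belong to $C$. Their sum $\zeta-\xi$ is a negative multiple of $\xi$.

The same argument in backward time represents a positive multiple of $\xi$ as the sum of a series in $C$. Rescaling one series and adding term by term, we obtain $c_k\in C$ with $\sum c_k=0$. Since $0\notin\operatorname{co}\{c_k\}$, there is a non-zero vector $q$ in the linear span of the $c_k$ with $q\cdot c_k\ge0$ for all $k$. At least one of these products is positive, which contradicts $\sum c_k=0$. Thus $P=\{0\}$.

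(iii) *The case $n=1$.* Let $x^*$ be the unique o.s.p. and let $J(\mathbf x)=u^*$. The connected set $P(\mathbf x)$ is an interval on which $u\ge u^*$. Each interior point of this interval is crossed in both directions. It is therefore stationary, because near a non-stationary point all velocities have the same sign. Uniqueness of the o.s.p. forces $P(\mathbf x)$ to be a single point, and by Lemma 4.1(b) this point is $x^*$. $\square$
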